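# A complexity dichotomy for affine coupling constraints in aggregative charging games with heterogeneous prices

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study games in which $N$ agents split fixed demands over time slots, within individual bounds, and pay prices that are affine in the total load, with agent-specific slopes. The standard algorithms for their variational equilibria require monotonicity, which fails in large heterogeneous populations. We determine the affine coupling constraints for which this assumption can be dropped. Constraints are classified by their pattern of coefficients, and a pattern may be imposed on any agents and slots. If each constraint bounds the total load of one slot, the equilibrium is unique for all positive slopes, is reached by a decentralized iteration, and can be computed exactly in strongly polynomial time. Every other pattern that couples two or more agents makes the problem PPAD-hard, already with two time-invariant slopes. For these patterns, the problem is polynomial when the relative spread of the slopes is at most $4/\sqrt N$, and PPAD-hard for spread $N^{-1/2+\delta}$, for any $\delta>0$. Hardness also holds for electric vehicles that share transformers in disjoint pairs.

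## I. INTRODUCTION

When selfish agents share an infrastructure, an operator can enforce its limits by charging everyone the same price for each scarce resource. The outcome is a generalized Nash equilibrium of a special kind, called normalized or variational [2], [3]. Paccagnan, Gentile, Parise, Kamgarpour and Lygeros [1] gave a decentralized algorithm that finds it in quadratic aggregative games with affine coupling constraints. They do not require a potential, but they do require strong monotonicity. Some form of monotonicity also underlies most later methods [4], [5].

The application in [1] shows the cost of this assumption. There, electric vehicles may subscribe to different tariffs, and they are coupled either by the capacity of the grid or by local transformers. If the fleet is split in fixed proportions between two tariffs with different slopes, monotonicity fails once the fleet is large. It is then unclear whether the equilibrium is unique, and whether any algorithm can find it efficiently.

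Without coupling constraints, such models are atomic splittable congestion games. On parallel resources, uniqueness goes back to [6], and Harks and Timmermans [7] gave a polynomial algorithm for player-specific affine costs. Harks [8] studies uniqueness, proximity and scaling for polymatroid strategy sets. On general networks, slopes that depend on both player and edge make the problem PPAD-complete [9]. Hardness is also known for general concave games [10] and for min-max problems with joint constraints [11]. These results do not say which coupling constraints are responsible for hardness. In particular, they do not cover agents who differ only by a scalar price sensitivity, and whose game without coupling constraints is a convex program.

In this paper we classify all affine coupling constraints of the charging game, in the manner of Schaefer's classification of Boolean constraints [12]. Exactly one kind is harmless: a bound on the total load of a single slot. For such bounds we remove monotonicity altogether. Every other kind leads to multiple equilibria and to PPAD-hardness, however close the two tariffs are. Moreover, hardness sets in at essentially the spread $N^{-1/2}$ at which monotonicity is lost. The two constraint models of [1] fall on opposite sides of the dichotomy.

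The positive result combines the Crandall–Tartar argument for order-preserving maps [13] with a variant of Végh's method of revealing inactive bounds [14]. The negative result is a reduction from Pure-Circuit [15]. To our knowledge, the classification and the constructions that handle the coupling constraints are new.

Section II introduces the games and Section III states the dichotomy. Sections IV and V prove its two halves. Section VI returns to the charging model of [1].

*Notation:* $[n]:=\{1,\dots,n\}$, and $\mathbb 1$ is the all-ones vector. $\Pi_K$ is the Euclidean projection onto $K$, and $\mathcal N_K(\ell)$ is the normal cone of $K$ at $\ell$. Vector inequalities and the maximum $\ell\vee\ell'$ are componentwise.

## II. PROBLEM FORMULATION

There are $N$ agents and $n$ slots. Agent $i$ chooses a schedule in the compact set
$$\mathcal X^i:=\{x^i\in\mathbb R^n\mid \underline x^i\le x^i\le\bar x^i,\ \mathbb 1^\top x^i=\theta^i\}.$$
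With the load $L(x):=\sum_i x^i$, its cost is
$$J^i(x):=\sum_{t=1}^n\big(a^i_tL_t(x)+c^i_t\big)x^i_t,\qquad a^i_t>0. \tag{1}$$
This is the model of [1] with $Q^i=0$ and diagonal $C^i$. We call $a^i_t$ a *slope* and $c^i_t$ an *offset*. The *spread* of the game is
$$\eta:=\max_{t,i,j}\,a^i_t/a^j_t-1.$$
Let $\mathcal X:=\prod_i\mathcal X^i$. The jointly feasible set $\mathcal Q:=\{x\in\mathcal X\mid Ax\le b\}$ is assumed non-empty. In statements about complexity, all data are rational.

*Definition 1 (Generalized Nash equilibrium):* A profile $x\in\mathcal Q$ is a GNE if no agent can lower its cost by a unilateral change that keeps the profile in $\mathcal Q$.

To classify the rows of $A$, we describe them independently of $N$ and $n$.

*Definition 2 (Template):* A template is a matrix $B\in\mathbb Q^{k\times l}$, $k\ge0$, together with a background row $B_0\in\mathbb Q^{l}$. An *instance* names distinct agents $i_1,\dots,i_k$, distinct slots $t_1,\dots,t_l$ and a right-hand side $b$, and reads
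$$\sum_{p=1}^k\sum_{q=1}^lB_{pq}\,x^{i_p}_{t_q}+\sum_{i\notin\{i_1,\dots,i_k\}}\ \sum_{q=1}^lB_{0q}\,x^i_{t_q}\le b .$$
Let $\hat B$ be $B$ with two copies of $B_0$ appended. The template is *coupling* if $\hat B$ has at least two nonzero rows. It is a *load bound* if all rows of $\hat B$ equal the same nonzero multiple of one unit vector.

Every affine inequality is an instance of some template. Templates that are not coupling constrain at most one agent, and we leave them aside. Some examples follow.

| Constraint | $B$ | $B_0$ | Load bound |
|---|---|---|---|
| $L_t\le b$ or $-L_t\le b$ | none | $\pm1$ | yes |
| $L_t+L_s\le b$ | none | $(1,1)$ | no |
| $L_t-L_s\le b$ | none | $(1,-1)$ | no |
| $x^i_t+x^j_t\le b$ | $(1,1)^\top$ | $0$ | no |
| $L_t-x^i_t\le b$ | $0$ | $1$ | no |

For a set $\mathcal T$ of coupling templates, $\mathcal G(\mathcal T)$ is the class of games whose coupling constraints are instances of members of $\mathcal T$.

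## III. CONNECTION WITH VARIATIONAL INEQUALITIES

### A. Variational equilibria and monotonicity

The marginal costs form the affine operator
$$F^i_t(x):=a^i_t\big(L_t(x)+x^i_t\big)+c^i_t .$$

*Definition 3 (Variational equilibrium):* A profile $x\in\mathcal Q$ is an $\varepsilon$-equilibrium if $\langle F(x),y-x\rangle\ge-\varepsilon$ for all $y\in\mathcal Q$. It is a variational equilibrium if this holds with $\varepsilon=0$.

A variational equilibrium exists because $\mathcal Q$ is compact and convex, and it is a GNE [3].

*Remark 1:* Translating $x$ by a fixed profile preserves $F$ after a change of offsets, bounds, demands and right-hand sides. We may therefore use negative amounts in constructions and restore $x\ge0$ afterwards.

*Lemma 1 (Small spread):* $F$ is strongly monotone if and only if
$$\Big(\sum_ia^i_t\Big)\Big(\sum_i1/a^i_t\Big)<(N+2)^2\quad\text{for all }t. \tag{2}$$
This holds if $\eta\le4/\sqrt N$. Under (2), for any $A$, the variational equilibrium is unique and computable in polynomial time.

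*Proof:* The block of the Jacobian of $F$ for slot $t$ is $\mathrm{diag}(a_t)(I+\mathbb 1\mathbb 1^\top)$. Its symmetric part is congruent to $I+(uv^\top+vu^\top)/2$, where $u_i=(a^i_t)^{1/2}$ and $v_i=1/u_i$. The eigenvalues of this matrix are among $1$ and $1+(N\pm\|u\|\|v\|)/2$, which gives (2). By Kantorovich's inequality,
$$\|u\|\|v\|\le N\sqrt{1+\frac{\eta^2}{4(1+\eta)}}\le N+\frac{N\eta^2}{8(1+\eta)},$$
and this is less than $N+2$ if $\eta\le4/\sqrt N$. Strong monotonicity gives uniqueness. The KKT system is then a monotone linear complementarity problem, hence a convex quadratic program, which is solvable in polynomial time [16]. ∎

*Lemma 2 (Time-invariant slopes):* If $a^i_t=\alpha^i$ for all $i,t$, then, for any $A$, a GNE can be computed in polynomial time.

*Proof:* Dividing $J^i$ by $\alpha^i$ does not change the set of GNE. The scaled game has the strictly convex potential
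$$\tfrac12\|L(x)\|^2+\tfrac12\|x\|^2+\sum_i\langle c^i,x^i\rangle/\alpha^i.$$
Its minimizer over $\mathcal Q$ is a GNE, as in [1, Section V], and [16] applies. ∎

The GNE of Lemma 2 charges agent $i$ a multiplier proportional to $\alpha^i$, so in general it is not variational. The dependence of variational equilibria on the scale of the costs is discussed in [17].

### B. The dichotomy

*Theorem 1:* Let $\mathcal T$ be a set of coupling templates.

(i) If every member of $\mathcal T$ is a load bound, then every game in $\mathcal G(\mathcal T)$ has a unique variational equilibrium, and it can be computed in strongly polynomial time.

(ii) Otherwise there are constants $C,\varepsilon_0>0$ such that the following hold for the games in $\mathcal G(\mathcal T)$ with time-invariant slopes in $\{1,1+\eta\}$.

- a) For every rational $\eta\in(0,1]$, some game with at most $C\eta^{-2}$ agents has more than one variational equilibrium.
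- b) For every fixed rational $\eta\in(0,1]$, computing an $\varepsilon_0\eta^2$-equilibrium is PPAD-hard, even if all data are bounded in magnitude by $C\eta^{-2}$.
- c) For every fixed $\delta>0$, computing a variational equilibrium is PPAD-hard, even if $\eta\le N^{-1/2+\delta}$.

Part (i) follows from Theorems 2 and 3 below, and part (ii) is proved in Section V. By Lemma 1, a) is tight up to the constant, and the exponent $-1/2$ in c) cannot be lowered unless PPAD problems are solvable in polynomial time. By Lemma 2, some GNE is easy to find in all the hard instances. The difficulty comes from requiring one price for all agents.

## IV. DISTRIBUTED CALCULATION UNDER LOAD BOUNDS

Throughout this section $\mathcal Q=\{x\in\mathcal X\mid L(x)\in K\}$, where $K=\prod_t[K^-_t,K^+_t]$ and the endpoints may be infinite. The slopes are arbitrary positive numbers.

### A. A contraction on load forecasts

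For a forecast $\ell\in K$, let $x(\ell)$ solve the *clearing program*
$$\min_{x\in\mathcal X}\ \sum_{i,t}\Big[\frac{a^i_t}{2}(x^i_t+\ell_t)^2+c^i_tx^i_t\Big]\quad\text{s.t.}\quad\frac{N\ell+L(x)}{N+1}\in K, \tag{3}$$
and set $\Phi(\ell):=(N\ell+L(x(\ell)))/(N+1)$. The load bounds are thus imposed on the next forecast rather than on the current load. The program is strictly convex, and every point of $\mathcal Q$ is feasible for it.

Its optimality conditions are feasibility and the existence of $\nu\in\mathbb R^N$ and $\lambda\in\mathcal N_K(\Phi(\ell))$ with
$$x^i_t=\Pi_{[\underline x^i_t,\bar x^i_t]}\Big(\frac{\nu^i-\lambda_t-c^i_t}{a^i_t}-\ell_t\Big). \tag{4}$$
When $\ell=L(x)$, these are the KKT conditions of Definition 3. Hence the variational equilibria are exactly the profiles $x(\ell)$ with $\Phi(\ell)=\ell$.

*Lemma 3 (Contraction):* For all $\ell,\ell'\in K$,
$$\|\Phi(\ell')-\Phi(\ell)\|_1\le\tfrac N{N+1}\|\ell'-\ell\|_1,\qquad\|x(\ell')-x(\ell)\|_\infty\le N\|\ell'-\ell\|_1 .$$

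*Proof:* It suffices to treat $\ell\le\ell'$. The general case follows by passing through $\ell\vee\ell'$, whose $\ell_1$ distances to $\ell$ and $\ell'$ add up to $\|\ell'-\ell\|_1$.

Write $\Delta$ for the change from $\ell$ to $\ell'$. Put $y^i_t:=x^i_t+\ell_t$, so that $(N+1)\Phi_t=\sum_iy^i_t$. By (4), $y^i_t$ is the projection of $(\nu^i-\lambda_t-c^i_t)/a^i_t$ onto an interval that moves up with $\ell_t$. Therefore
$$\Delta\nu^i\ge\Delta\lambda_t\ \Rightarrow\ \Delta y^i_t\ge0,\qquad\Delta\nu^i\le\Delta\lambda_t\ \Rightarrow\ \Delta x^i_t\le0. \tag{5}$$

Fix $\mu\in\mathbb R$ and a set $U$ of slots such that $\Delta\lambda_t\le\mu$ on $U$ and $\Delta\lambda_t\ge\mu$ outside $U$. Let $I:=\{i\mid\Delta\nu^i\ge\mu\}$. Demands are fixed, so every agent satisfies
$$\sum_{t\in U}\Delta y^i_t\ge\sum_{t\in U}\Delta x^i_t=-\sum_{t\notin U}\Delta x^i_t.$$
Using this for $i\notin I$ gives
$$(N+1)\sum_{t\in U}\Delta\Phi_t\ \ge\sum_{i\in I,\,t\in U}\Delta y^i_t+\sum_{i\notin I,\,t\notin U}(-\Delta x^i_t). \tag{6}$$
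By (5), every term on the right is nonnegative.

Take $\mu=0$ and $U=\{t\mid\Delta\lambda_t<0\text{ or }\Delta\Phi_t<0\}$. Monotonicity of the normal cone gives $\Delta\lambda_t\Delta\Phi_t\ge0$. So $U$ is admissible and $\Delta\Phi_t\le0$ on $U$, and (6) forces $\Delta\Phi\ge0$. Since total demand is fixed,
$$\|\Delta\Phi\|_1=\mathbb 1^\top\Delta\Phi=\tfrac N{N+1}\|\Delta\ell\|_1.$$

It follows that the left side of (6) is at most $N\|\Delta\ell\|_1$ for every $U$. Given $(i,t)$, take $\mu=\Delta\lambda_t$, and put $t$ in $U$ if and only if $i\in I$. Then either $0\le\Delta y^i_t\le N\|\Delta\ell\|_1$ or $0\le-\Delta x^i_t\le N\|\Delta\ell\|_1$. In both cases $|\Delta x^i_t|\le N\|\Delta\ell\|_1$. ∎

*Theorem 2:* Under load bounds there is a unique variational equilibrium $x^*$. With $\ell^*=L(x^*)$, the iteration $\ell_{(k+1)}=\Phi(\ell_{(k)})$ from any $\ell_{(0)}\in K$ satisfies
$$\max\Big\{\|\ell_{(k)}-\ell^*\|_1,\ \tfrac1N\|x(\ell_{(k)})-x^*\|_\infty\Big\}\le e^{-k/(N+1)}\|\ell_{(0)}-\ell^*\|_1 .$$

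*Proof:* Apply Banach's fixed point theorem and Lemma 3. ∎

### B. Exact computation

The rate in Theorem 2 does not depend on the numerical data. This allows inactive bounds to be identified one at a time.

*Theorem 3:* Under load bounds, $x^*$ can be computed by solving $O(N^2n\log(2Nn))$ clearing programs and $O(Nn)$ linear systems. The resulting algorithm is strongly polynomial.

*Proof:* There are at most $2(N+1)n$ finite bounds on the quantities $x^i_t$ and $L_t$. We maintain a set of *released* bounds, initially empty, that are known to be strict at $x^*$. Let $\zeta$ be the largest slack at $x^*$ of an unreleased bound, with $\zeta=0$ if there is none. The algorithm does not know $\zeta$. Each phase either stops or releases one more bound.

*Step 1: a trial point.* Call a pair $(i,t)$, or a slot $t$, *free* if all its finite bounds are released. Form the bipartite graph on agents and slots whose edges are the free pairs. Let $U$ consist of the free slots, together with one slot from each connected component that contains slots but no free slot. Consider the following square linear system in $(x,\nu,\lambda)$.

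- For a free pair, $F^i_t(x)+\lambda_t=\nu^i$. For any other pair, $x^i_t$ equals one of its unreleased bounds.
- For a non-isolated agent, $\mathbb 1^\top x^i=\theta^i$. For an isolated agent, $\nu^i=0$.
- For $t\in U$, $\lambda_t=0$. For $t\notin U$, $L_t(x)$ equals one of its unreleased bounds.

Shift the multipliers of $x^*$ by a suitable constant on each component without a free slot. Then $x^*$ solves the same system, with the bound values perturbed by at most $\zeta$.

Let $\Delta$ denote the difference between solutions of two such systems whose bound values differ by at most $\zeta$. On each edge put $\varphi^i_t:=\Delta x^i_t+\Delta L_t$, viewed as a flow from $i$ to $t$. Since $a^i_t\varphi^i_t=\Delta\nu^i-\Delta\lambda_t$, the flow runs from higher to lower potential. It therefore decomposes into paths from sources to sinks. No path has both ends in $U$, where the potential is zero. Hence the sum of the absolute imbalances over $U$ is at most the sum over all other nodes.

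Let $N_t$ be the degree of slot $t$. Apart from terms $\Delta x^i_t$ of non-free pairs, the imbalance is $(1+N_t)\Delta L_t$ at slot $t$, and $\sum_{t:\,(i,t)\text{ free}}\Delta L_t$ at agent $i$. The omitted terms have total magnitude at most $2Nn\zeta$. Thus
$$\sum_{t\in U}(1+N_t)|\Delta L_t|\le2Nn\zeta+\sum_tN_t|\Delta L_t|+\sum_{t\notin U}(1+N_t)|\Delta L_t| .$$
Since $|\Delta L_t|\le\zeta$ for $t\notin U$, we obtain $\|\Delta L\|_1\le6Nn\zeta$.

For two solutions of the same system, this gives $\Delta L=0$. All imbalances then vanish, so $\varphi=0$ and $\Delta x=0$. The potentials are constant on components, hence zero. The system therefore has a unique solution $\hat x$, and $\ell_{(0)}:=\Pi_KL(\hat x)$ satisfies
$$\|\ell_{(0)}-\ell^*\|_1\le6Nn\zeta.$$

*Step 2: releasing a bound.* If $\Phi(\ell_{(0)})=\ell_{(0)}$, return $x(\ell_{(0)})$. Otherwise $\zeta>0$. Perform $k=(N+1)\lceil\log_2(18N^2n)\rceil$ iterations of $\Phi$. By Theorem 2, all slacks evaluated at $(x(\ell_{(k)}),\ell_{(k)})$ are within $\zeta/3$ of their values at $x^*$. The unreleased bound with the largest evaluated slack thus has slack at least $\zeta/3$ at $x^*$. Release it.

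*Step 3: complexity.* There are at most $2(N+1)n+1$ phases. Program (3) is a minimum-cost flow problem from agents through slots to a sink, with separable convex quadratic costs. It is solvable in strongly polynomial time [14].

Each phase restarts from a linear system formed from the input. For each active set, $\Phi$ is affine with coefficients of polynomial encoding length, so one iteration adds only polynomially many bits. All numbers therefore have polynomial length. ∎

### C. A single-loop scheme

The clearing program can be avoided if only linear convergence is required. As in [1], the operator of the following algorithm observes only the aggregate. Let $\underline a:=\min_{i,t}a^i_t$.

**Algorithm 1**

*Initialization:* Choose $z\in\mathbb R^n$ and $0<\tau<1/(N+1)$.

*Iterate:*

- *Central:* broadcast $\ell\leftarrow\Pi_Kz$ and $\lambda\leftarrow\underline a(z-\ell)$.
- *Local:* $x^i\leftarrow\arg\min_{x^i\in\mathcal X^i}\sum_t\big[\tfrac{a^i_t}2(x^i_t+\ell_t)^2+(c^i_t+\lambda_t)x^i_t\big]$.
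- *Central:* $z\leftarrow z+\tau(L(x)-\ell)$.

*Proposition 1:* Under load bounds, the profiles generated by Algorithm 1 converge R-linearly to $x^*$.

*Proof:* Let $T_\tau$ be the update map of $z$. By (4), its fixed points are the vectors $\ell^*+\lambda^*/\underline a$, where $\lambda^*$ is a multiplier of $x^*$. Denote their set by $Z$.

The quantity $\ell_t+\lambda_t/a^i_t$ is nondecreasing and 1-Lipschitz in $z_t$. Let $z\le z'$, and use (4) for agent $i$. If $\Delta\nu^i\ge0$, then $\Delta x^i\ge-\Delta z$. If $\Delta\nu^i<0$, then $\Delta x^i\le0$, so $\Delta x^i=0$ because demand is fixed. Hence $T:=T_{1/(N+1)}$ is order preserving, and $\mathbb 1^\top\Delta T\le\mathbb 1^\top\Delta z$. As in Lemma 3, $T$ is nonexpansive in $\ell_1$.

Now $T_\tau=(1-\gamma)I+\gamma T$ with $\gamma=\tau(N+1)\in(0,1)$. The bound of [18] for averaged nonexpansive iterations, applied on the ball around a nearest fixed point, gives
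$$\|z_{(k)}-Tz_{(k)}\|_1\le\frac{2\,\mathrm{dist}(z_{(0)},Z)}{\sqrt{\pi k\gamma(1-\gamma)}}.$$
Since $T$ is piecewise affine, on bounded sets $\mathrm{dist}(z,Z)$ is at most a constant times $\|z-Tz\|_1$ [19]. So the distance to $Z$ halves within a fixed number of iterations, repeatedly. The distance to each fixed point never increases, so $z_{(k)}$ converges R-linearly to a point of $Z$. The local responses are Lipschitz in $z$, which gives the claim. ∎

## V. HARDNESS UNDER ALL OTHER COUPLING CONSTRAINTS

Fix a coupling template that is not a load bound. In this section, implicit constants depend only on this template.

The idea is to make two equally large groups of agents move in opposite directions in one slot. Together they leave its load unchanged. If their slopes differ, they nevertheless react to that load, and the reaction can drive another slot.

### A. Circuits of inverters

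An instance of Pure-Circuit consists of variables with values in $\{0,1,\bot\}$, each the output of exactly one gate. The variables of a gate are distinct, and there are two types of gate.

- NOR has two inputs and one output. The output must be $1$ if both inputs are $0$, and $0$ if some input is $1$.
- PURIFY has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

Finding an assignment that satisfies all gates is PPAD-complete [15]. We may assume that each variable feeds at most one gate. Indeed, a tree of PURIFY gates produces copies that equal the original whenever it is $0$ or $1$, and this increases the size only by a constant factor.

A *circuit* is a game assembled from *signal slots* and *inverters*. An inverter is a group of agents with slots and coupling constraints of its own. It is attached to an input signal slot $w$ and an output signal slot $o\ne w$, and has a threshold $\kappa\in\{0,\pm\frac14\}$. Each signal slot is the input of at most two inverters and the output of at most two. It also carries a fixed load $0$ or $-1$, supplied by an agent with a single feasible schedule.

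*Definition 4:* An inverter *works* at a profile if both conditions below hold.

1. It contributes at most $\frac1{20}$ in absolute value to $L_w$, and an amount $Y\in[-1,1]$ to $L_o$.
2. Provided $|L_w|,|L_o|\le4$, the inequality $L_w\ge\kappa+\frac14$ implies $Y\le-\frac{19}{20}$, and $L_w\le\kappa-\frac14$ implies $Y\ge\frac{19}{20}$.

*Lemma 4:* From a Pure-Circuit instance with $s$ gates one can lay out, in polynomial time, a circuit with $O(s)$ inverters such that every profile at which all inverters work yields a solution.

*Proof:* Give each variable a signal slot. Read it as $1$ if its load is at least $\frac12$, as $0$ if its load is at most $-\frac12$, and as $\bot$ otherwise. By condition 1, all signal loads have magnitude at most $4$.

For NOR, give the output the fixed load $-1$ and connect each input to it by an inverter with $\kappa=0$. If both inputs are $0$, the output load is at least $0.8$. If some input is $1$, it is at most $-0.85$.

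For PURIFY, connect the input to an auxiliary signal slot with $\kappa=0$. Connect that slot to the two outputs with $\kappa=\frac14$ and $\kappa=-\frac14$. These three slots have fixed load $0$. An input in $\{0,1\}$ gives an auxiliary load of the opposite sign and magnitude at least $0.85$, so both outputs equal the input. For any input, an auxiliary load $\le0$ makes the first output $1$, and an auxiliary load $\ge0$ makes the second output $0$. ∎

### B. A cell from any template

Each agent of an inverter has demand zero and can use only two slots. Its schedule is thus one number: an amount added to one slot and removed from the other.

A *cell* has four agents. The *hub* puts an amount $h$ in a new slot $t$, and $-h$ in another new slot. Three *ports* put amounts $y_1,y_2,y_3$ in their *inner* slots. No agent outside the cell uses $t$ or the inner slots.

*Lemma 5:* There are rationals $p\ne0$, $q\ne0$ and $e$ such that
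$$g_j:=p\,y_j+q\,h+e\,(y_1+y_2+y_3)\le0,\qquad j=1,2,3, \tag{7}$$
are equivalent on $\mathcal X$ to three instances of the template. Here the inner slots are either three new slots or all equal to $t$.

*Proof:* Add $k$ idle agents, with all bounds zero, and $l$ slots that nobody uses. They fill the positions of the template that are not assigned below. Assigning an agent to a background row means leaving it unnamed.

Suppose that $\hat B$ has nonzero entries $p,q$ in distinct rows and distinct columns. Use three new inner slots. In the $j$-th instance, assign port $j$ and its inner slot to the row and column of $p$. Assign the hub and $t$ to those of $q$. Each of these two slots has only one user, so we obtain (7) with $e=0$.

Otherwise, since $\hat B$ has two nonzero rows, all its nonzero entries lie in one column. Assign $t$ to that column and let all inner slots equal $t$. There are two cases.

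- If the background entry is zero, two rows of $B$ have nonzero entries $p,q$. Assigning port $j$ and the hub to them gives (7) with $e=0$.
- If the background entry is $e\ne0$, some row of $B$ has an entry $e+p$ with $p\ne0$, because the template is not a load bound. Assigning port $j$ to that row gives (7) with $q=e$. ∎

By (7), $y_j-y_1=(g_j-g_1)/p$. When all three constraints are tight, the ports therefore carry the same amount, and $h=-(p+3e)y_1/q$.

### C. An inverter with $O(\eta^{-2})$ agents

*Lemma 6:* For rational $\eta\in(0,1]$ there is an inverter with $O(\eta^{-2})$ agents, time-invariant slopes in $\{1,1+\eta\}$ and data of magnitude $O(\eta^{-2})$, whose coupling constraints are instances of the template. In any circuit built from such inverters, all of them work at every $\varepsilon_0\eta^2$-equilibrium, where $\varepsilon_0>0$ depends only on the template.

*Proof:* Let $M:=\lceil24/\eta\rceil$. A *chain* consists of cells $1,\dots,2M$, connected as follows.

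- Port 2 of cell $m$ and port 1 of cell $m+1$ are the same agent. Its two slots are its inner slots in these cells.
- The other slot of port 1 of the first cell is $o$. The other slot of port 2 of the last cell is new.
- The other slot of every port 3 is $w$.

Port 3 of each odd cell has slope $1+\eta$, and all other agents have slope $1$. The inverter consists of $G$ chains, with $G$ chosen below. Port amounts are bounded in magnitude by $1/G$, and hub amounts by $(1+|p+3e|/|q|)/G$.

*Coordinates.* A chain has $6M+1$ agents and $6M$ constraints $g_j\le0$. Let $z$ be the amount of port 1 of the first cell in its inner slot. Solving (7) cell by cell shows that $(z,g)$ are linear coordinates for the schedules of the chain:
$$x_{\rm chain}=z\,v+\sum_jg_jv_j.$$
The entries of $v$ and $v_j$ are $O(1)$, because port amounts pass from one cell to the next with factor $-1$.

At $zv$, the ports of cell $m$ put $(-1)^{m-1}z$ in their inner slots. So $zv$ contributes nothing to $L_w$, and it is feasible whenever $|z|\le1/G$. In all cases the chain contributes $-z$ to $L_o$.

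*Marginal costs.* Choose the offsets of the chain so that
$$\langle c,x_{\rm chain}\rangle=M\eta\kappa\,z-H\sum_jg_j .$$
In $\langle F(x),v\rangle$, the terms containing $L_w$ add up to $-M(1+\eta)L_w+ML_w$, and the term containing $L_o$ is $-L_o$. Apart from the offsets, there are $O(M)$ further terms. Each is $O(1/G)$, because every other slot has at most four users. We can thus choose $G=O(M)$ so that, for all $x\in\mathcal X$,
$$d(x):=\langle F(x),v\rangle=-M\eta(L_w-\kappa)-L_o+R(x),\qquad|R(x)|\le1. \tag{8}$$

On $\mathcal X$, all signal loads are $O(M)$, so $\langle F(x),v_j\rangle=-H+O(M^2)$. We can thus choose $H=O(M^2)$ so that
$$\langle F(x),v_j\rangle\le-1\quad\text{for all }j\text{ and }x\in\mathcal X. \tag{9}$$
The inverter has $G(6M+1)=O(\eta^{-2})$ agents.

*Correctness.* Let $x$ be an $\varepsilon$-equilibrium. Replace the schedules of one chain by $z'v$, with $|z'|\le1/G$. The new profile is feasible, because the constraints of other chains do not involve these schedules. Definition 3, (9) and $g\le0$ give
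$$d(x)(z'-z)-\sum_j|g_j|\ge-\varepsilon. \tag{10}$$

Taking $z'=z$ yields $\sum_j|g_j|\le\varepsilon$. The inverter therefore contributes $O(GM\varepsilon)$ to $L_w$. Its contribution $Y$ to $L_o$ is the sum of $-z$ over the chains, and lies in $[-1,1]$.

If $L_w\ge\kappa+\frac14$ and $|L_o|\le4$, then (8) gives $d(x)\le-6+4+1=-1$. Taking $z'=1/G$ in (10) yields $z\ge1/G-\varepsilon$ in every chain, so $Y\le-1+G\varepsilon$. The opposite case is symmetric. For $\varepsilon=\varepsilon_0\eta^2$ with $\varepsilon_0$ small, both errors are at most $\frac1{20}$. ∎

### D. Proof of Theorem 1(ii)

For a), join two signal slots $w,o$ by two inverters with $\kappa=0$, one in each direction. Put $g=0$ in all chains. Put $z=1/G$ in the chains with input $w$, and $z=-1/G$ in the others. Then $L_w=1$ and $L_o=-1$.

By (8), $d\le-1$ in the first group of chains and $d\ge1$ in the second. A feasible profile $y$ with coordinates $(z',g')$ has $g'\le0$, so (9) gives
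$$\langle F(x),y-x\rangle=\sum_{\rm chains}\Big[d\,(z'-z)+\sum_jg'_j\langle F(x),v_j\rangle\Big]\ge0 .$$
Thus $x$ is a variational equilibrium. Exchanging $w$ and $o$ gives a second one.

Statement b) follows from Lemmas 4 and 6.

For c), take an integer $m$ with $1/(2m+2)\le\delta$. For an instance with $s$ gates, use $\eta=s^{-m}$. The game has polynomial size, and $N=O(s^{2m+1})\le s^{2m+2}$ once $s$ exceeds a constant. Hence $\eta\le N^{-m/(2m+2)}\le N^{-1/2+\delta}$. ∎

## VI. CHARGING A FLEET OF ELECTRIC VEHICLES

In [1, Section VI], vehicle $i$ needs energy $\theta^i$, has one maximal charging rate, and is unavailable in a given set of slots. Up to a common positive factor and additive constants, its cost is
$$J^i(x)=\alpha^i\sum_t(D_t+L_t)\,x^i_t, \tag{11}$$
where $D_t\ge0$ is the base demand.

### A. Grid capacity

The grid constraint of [1] is a load bound, so Theorems 2 and 3 and Proposition 1 apply for all $\alpha^i>0$. This goes beyond monotonicity even for small fleets. With $N=100$, as in the simulations of [1], condition (2) already fails if half of the vehicles have a slope $1.5$ times that of the others.

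### B. Local coupling constraints

The second model of [1] imposes $\sum_{i\in\mathcal N_h}x^i_t\le K^h$ for all slots $t$ and transformers $h$, where $\mathcal N_h$ is the set of vehicles served by $h$. The reduction in Section V uses individual offsets and overlapping groups of agents. Neither is needed for hardness in this model.

*Proposition 2:* Fix a rational $r>1$. Computing a variational equilibrium of (11) under transformer constraints is PPAD-hard, even if $\alpha^i\in\{1,r\}$, each vehicle is available in only two slots, and the sets $\mathcal N_h$ are disjoint pairs.

*Proof:* We build inverters for the signals $V_s:=D_s+L_s-V_0$, where $V_0$ is a constant. Lemma 4 then applies with $V$ in place of $L$.

*Links.* A *link* from slot $u$ to slot $v$, with control slot $w$ and limit $\bar y$, is a transformer of capacity $2H$ with two vehicles. Vehicle $i$ has slope $r$, and vehicle $j$ has slope $1$. Their schedules are
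$$x^i_w=H+y,\quad x^i_u=H+\tfrac H{2r}-y,\qquad x^j_w=H-y',\quad x^j_v=\tfrac{3H}2+y'.$$
Their maximal rates are $H+\frac H{2r}+\bar y$ and $\frac{3H}2+\bar y$. For $H\ge2\bar y$, the feasible set is exactly $-\bar y\le y\le y'\le\bar y$.

Choose base demands so that each $V_s$ takes a prescribed value when all $y,y'$ vanish. For signal slots this value is the fixed load of Lemma 4. Taking $V_0$ large makes all $D_s$ nonnegative. The signals are then bounded on $\mathcal Q$ independently of $H$.

The coefficients of $y$ and $y'$ in the variational inequality are
$$r(V_w-V_u+2y)-\tfrac H2\qquad\text{and}\qquad V_v-V_w+2y'+\tfrac H2 .$$
Choose $H$, of polynomial size, so that the first is always negative. Then $y=y'$ at equilibrium, since otherwise $y$ could be increased. The link therefore moves $y$ from $u$ to $v$ and leaves $V_w$ unchanged. Varying $y=y'$ gives
$$y=\Pi_{[-\bar y,\bar y]}\left(\frac{r(V_u-V_w)-(V_v-V_w)}{2(r+1)}\right). \tag{12}$$

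*Inverters.* Fix integers $m>4+36/(r-1)$ and $G\ge2(r+1)m^2$. Take new slots $s_1,\dots,s_m$ with prescribed value $\kappa$, and let $s_{m+1}=o$. Place $G$ links from $s_j$ to $s_{j+1}$, all controlled by $w$. Their limit is $m/G$ for $j<m$ and $1/G$ for $j=m$.

Let $Y_j$ be the total transfer from $s_j$ to $s_{j+1}$, with $Y_0:=0$, and let $\omega_j:=V_{s_j}-V_w$. Then $V_{s_j}=\kappa+Y_{j-1}-Y_j$ for $j\le m$. Condition 1 of Definition 4 holds with $Y=Y_m$.

Suppose that $|V_w|,|V_o|\le4$, that $V_w\le\kappa-\frac14$, and that $Y_m<1$. Let $j_0<m$ be the largest index with $Y_{j_0}=m$, or $j_0=0$ if there is none. Telescoping gives
$$\sum_{j=j_0+1}^m\omega_j=(m-j_0)(\kappa-V_w)+Y_{j_0}-Y_m\ge\frac m4-1.$$
For $j>j_0$ the links are below their upper limits, so (12) gives $r\omega_j\le\omega_{j+1}+1/m$. Since $\omega_{m+1}\le8$, induction yields
$$\omega_j\le8r^{j-m-1}+\frac1{m(r-1)}.$$
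The same sum is therefore at most $9/(r-1)$, contradicting the choice of $m$. Hence $Y_m=1$. Reversing all signs shows that $V_w\ge\kappa+\frac14$ implies $Y_m=-1$. Every inverter thus works at every variational equilibrium. ∎

## VII. CONCLUSIONS

For charging games with affine heterogeneous prices, bounds on the load of single slots are the only coupling templates under which the variational equilibrium is always unique. Unless PPAD problems are solvable in polynomial time, they are also the only ones under which it can always be computed efficiently. For every other coupling template, monotonicity identifies the correct exponent of the tolerable spread.

The hardness results are worst-case statements, and Theorem 1 allows a template to be placed on arbitrary agents and slots. Restricted placements, such as ramp limits between consecutive slots only, are not classified here. It also remains open whether hardness already holds at spread $C/\sqrt N$, where uniqueness is lost.
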